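# LINEAR AND SHARP SUBLINEAR CONVERGENCE OF A SAFEGUARDED BFGS METHOD AT FINITE-ORDER DEGENERATE MINIMA OF CORANK ONE

Claude

*Autonomous unpublished manuscript*

We study the BFGS method near a minimum point of a smooth, not necessarily convex function. The Hessian matrix at this point has a one-dimensional kernel, and the function grows with finite order. The update is safeguarded by replacing its denominator $y^Ts$ with $\max\{y^Ts,\varepsilon\|y\|^2\}$, where $\varepsilon>0$ is arbitrary. We assume that the iterates stay near the minimum point, that the Wolfe curvature condition holds, and that the variation of the function along each step is at most a fixed multiple of its decrease. The exact search for the first local minimum meets these requirements when the starting point is close enough.

Let $p$ be the order of growth along the ravine of the function, and let $m$ be the order of contact of the ravine with its tangent. If $p\le 2m$, which is equivalent to Zadachyn's sufficient conditions for a minimum, the convergence is R-linear. If $p>2m$, the error is $O(k^{-3/(p-2m)})$, and this order is attained from a set of starting points of density one at the minimum point. In the latter case no method with the same restriction on its steps has a better order of worst-case complexity. For two variables and the exact search, the results hold for the unmodified BFGS and DFP methods.

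**1. Introduction.** Quasi-Newton methods are a basic tool of smooth unconstrained optimization, and the Broyden–Fletcher–Goldfarb–Shanno (BFGS) method is the most widely used of them. Its classical rate theory requires a positive definite Hessian matrix at the solution [3, 4].

Much less is known about degenerate minimum points. Linear convergence was proved for powers of a Euclidean norm that arise in generalized linear models [11], and for Broyden's method at certain singular roots of equations [13]. For general smooth convex functions, sublinear bounds were obtained in [12]. However, a function may fail to be convex in every neighborhood of a degenerate minimum point. Without convexity, the BFGS method can fail even with exact searches [5, 6]. The convergence theorems for two variables [7] and for modified updates [8, 9] do not give the rate at a degenerate solution. A nearly linear rate under fourth-order growth is known for a gradient method with special long steps [14].

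Zadachyn and Bebiya [1] combine the BFGS update with separate steps on the kernel of the Hessian matrix and on its orthogonal complement, paying particular attention to a one-dimensional kernel. Their analysis uses the higher-order sufficient conditions for a minimum from [2]. Their rate theorems concern a zero Hessian matrix, and the quasi-Newton variant is studied numerically. This leaves open whether the conditions of [2] make a quasi-Newton method fast, and what happens at the minimum points that do not satisfy them.

The goal of this paper is to answer both questions for a one-dimensional kernel and finite order of growth, without convexity. We use the safeguarded update (5) and the step size conditions (6), (7), and we consider iterates that remain near the minimum point $x^*$. The function then has a ravine, which is a curve through $x^*$ tangent to the kernel. Let the function grow with order $p$ along the ravine, and let the ravine leave its tangent with order $m$. We prove the following.

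1. The conditions of [2] hold for some order if and only if $p\le 2m$. In this case the method converges R-linearly for every positive definite initial matrix.
2. If $p>2m$, then $\|x_k-x^*\|=O(k^{-3/(p-2m)})$. Every infinite run either has exactly this order or converges R-linearly. The exact order occurs for a set of starting points of density one at $x^*$.
3. If $p>2m$, the method reaches accuracy $\delta$ in the function value in $O(\delta^{-(p-2m)/(3p)})$ iterations. In the worst case over the starting points, every method whose steps satisfy (7) needs this order of steps, whatever derivatives it uses.

The exponent comes from a simple balance. At distance $r$ from $x^*$, a straight step of length $l$ along the ravine gains about $r^{p-1}l$, and it loses about $(r^{m-2}l^2)^2$ because the ravine bends. The main difficulty is to show that the BFGS matrices, which are built from gradients alone, keep producing steps of the balancing length.

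We start from the trace and determinant argument of Powell [3], see also [4]. By itself it gives only estimates of the steepest-descent type. We supplement it by testing the matrices on displacements accumulated over groups of iterations. The idea of bounding from below the number of segments of a descent path in a curved valley is due to Jarre [15], who applied it to Nesterov's Chebyshev–Rosenbrock function.

The rest of the paper has the following structure. Section 2 describes the problem and the method. Section 3 contains estimates near the ravine. The convergence rate is analyzed in Section 4, and Section 5 applies the results to test functions.

**2. A quasi-Newton method for the degenerate problem.** Consider the problem

$$\min f(x),\quad x\in\mathbb R^n,\quad n\ge2, \tag{1}$$

where $f$ is infinitely differentiable near a local minimum point $x^*$. We write $g=f^{(1)}$ for the gradient and $f^{(2)}$ for the Hessian matrix. Assume that $\operatorname{Ker}f^{(2)}(x^*)$ is spanned by a unit vector $\xi$.

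After a shift and a rotation, $x^*=0$, $f(x^*)=0$, $x=(t,z)\in\mathbb R\times\mathbb R^{n-1}$, and $\xi=(1,0)$. The corresponding components of a vector $v$ are denoted by $v_t$ and $v_z$. The matrix $H=f_{zz}(0)$ is positive definite.

The notation $a\lesssim b$ means that $a\le Cb$, and $a\asymp b$ means that $a\lesssim b\lesssim a$. Unless stated otherwise, the positive constants $c$, $C$ depend only on $f$ and on the parameters $\varepsilon,\sigma,M$ introduced below. By $U$ we denote a sufficiently small ball centered at $0$. Its radius depends only on $f$ and $M$.

**2.1. The ravine and the sufficient conditions for a minimum.** By the implicit function theorem, the equation $f_z(t,z)=0$ defines a smooth curve $z=h(t)$ with $h(0)=h'(0)=0$. We call it the *ravine*, cf. [1, 14], and put $\varphi(t)=f(t,h(t))$.

Throughout the paper we assume that $\varphi$ has a zero of finite order $p$ at $t=0$. This is automatic for a strict minimum point of an analytic function. Then $p\ge4$ is even and

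$$\varphi(t)=\varphi_pt^p+O(|t|^{p+1}),\qquad \varphi_p>0. \tag{2}$$

Let $m\in\{2,3,\dots,\infty\}$ be the order of the zero of $h$ at $t=0$. The Taylor formula in $z$ gives

$$f(x)=\varphi(t)+u(x),\qquad u=w^TA(t,w)w,\qquad w=z-h(t), \tag{3}$$

where $A$ is smooth and $A(0,0)=H/2$. Hence $u\asymp\|w\|^2$ and $\|x\|\lesssim f(x)^{1/p}$ in $U$, and $0$ is the only stationary point in $U$.

In these coordinates, the sufficient conditions of even order $q\ge4$ from [2], stated in [1, Theorem 2.2], say that for some $a\in\mathbb R$ and $b\in\mathbb R^{n-1}$,

$$f(t,0)=at^q+O(|t|^{q+1}),\qquad f_z(t,0)=bt^{q/2}+O(|t|^{q/2+1}),\qquad a>\tfrac12b^TH^{-1}b. \tag{4}$$

**Lemma 2.1.** *Conditions* (4) *hold if and only if $q=p$ and $p\le2m$.*

*Proof.* We have $f_z(t,0)=-(H+O(t))h(t)$. Thus the second relation in (4) holds for some $b$ if and only if $m\ge q/2$. In that case (3) gives
$$f(t,0)=\varphi(t)+\tfrac12b^TH^{-1}b\,t^q+O(|t|^{q+1}).$$
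The other two relations then say that $\varphi$ has order $q$ and a positive leading coefficient. The lemma is proved.

**2.2. The update and the step sizes.** Put $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. For a fixed $\varepsilon>0$, we use the update

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{\beta_k},\qquad \beta_k=\max\{y_k^Ts_k,\ \varepsilon\|y_k\|^2\}. \tag{5}$$

This is the BFGS formula whenever $y_k^Ts_k\ge\varepsilon\|y_k\|^2$. The same test is used in [10], where the update is skipped if the test fails. In (5) the last term is scaled instead, in the manner of [9].

For fixed $\sigma\in(0,1)$ and $M\ge1$, a step $s\ne0$ from a point $x$ is required to satisfy

$$g(x+s)^Ts\ge\sigma g(x)^Ts, \tag{6}$$

$$\operatorname{osc}(x,s):=\max_{0\le\theta\le1}|f(x+\theta s)-f(x)|\le M\big(f(x)-f(x+s)\big). \tag{7}$$

Inequality (6) is the Wolfe curvature condition. A step that satisfies (7) is called *regular*. If $f$ is nonincreasing along the step, (7) holds with $M=1$. If $f$ is convex along the step, the Armijo condition with constant $1/M$ implies (7).

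---

**Algorithm 1.** Safeguarded BFGS method

**Input:** initial point $x_0$; symmetric positive definite matrix $B_0$; parameters $\varepsilon>0$, $\sigma\in(0,1)$, $M\ge1$.

**for** $k=0,1,\dots$, **while** $g_k\ne0$:

- choose $\alpha_k>0$ such that $s_k=-\alpha_kB_k^{-1}g_k$ satisfies (6) and (7) at $x_k$;
- put $x_{k+1}=x_k+s_k$ and compute $B_{k+1}$ by (5).

**Output:** the sequence $\{x_k\}$.

---

By (6), $y_k^Ts_k>0$, so all $B_k$ are positive definite. A *run in $U$* is a sequence generated by Algorithm 1 that is contained in $U$.

Such runs exist for every $x_0$ close to $0$. For instance, one can take the smallest $\alpha_k>0$ that gives equality in (6), or the first local minimum point along the ray. We call the latter choice the *exact search*. In both cases $f$ is nonincreasing along the whole polygonal path. Since $0$ is a strict minimum point, the path cannot leave $U$.

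**3. Estimates in a neighborhood of the ravine.** Put

$$\mu=\min\{m,p/2\},\qquad \gamma=\frac{p-2\mu}{3p},\qquad \nu=p(1+\gamma)=\frac{4p-2\mu}{3}. \tag{8}$$

Thus $\gamma=0$ if and only if $p\le2m$. For $x\ne0$ define

$$E=u+|t|^\nu,\qquad R=|t|+E^{1/(2\mu)},\qquad \lambda=E^{1/4}R^{\mu/2-1},\qquad \ell=\sqrt E/\lambda,$$

$$\|v\|_x=\|v_z-h'(t)v_t\|+\lambda|v_t|. \tag{9}$$

Here $E$ is the decrease that can be expected from one good step at $x$, and $\ell$ is the length of such a step along the ravine.

We have $\nu\ge p\ge2\mu$, $\ell/R=(E^{1/(2\mu)}/R)^{\mu/2}$, $\lambda=R^{\mu-2}\ell$, and $R^{p-1}\ell=E^{1/4}R^{3\nu/4}$. Therefore, in $U$,

$$f^{1+\gamma}\lesssim E\lesssim f,\qquad R^\nu\lesssim E,\qquad \ell\le R\le1,\qquad \sqrt E\le\lambda\le R,\qquad R^{p-1}\ell\lesssim E. \tag{10}$$

If $\gamma=0$, then $R\asymp\ell\asymp E^{1/p}$. For any $\gamma$, the inequality $u\le E/2$ implies that $E\asymp|t|^\nu$, so

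$$R\asymp|t|\quad\text{and}\quad|\varphi'(t)|\asymp E/\ell=\lambda\sqrt E\qquad\text{if }u\le E/2. \tag{11}$$

Let $Q(t,w)=w^TA(t,w)w$. Then $\|Q_w\|\asymp\|w\|$, $\|Q_{tw}\|\lesssim\|w\|$, and $|Q_t|+|Q_{tt}|\lesssim\|w\|^2$. Differentiating (3) and using $\sqrt u\le\lambda$, we obtain

$$u\lesssim\|g(x)\|^2,\qquad |g(x)^Tv-\varphi'(t)v_t|\lesssim\sqrt u\,\|v\|_x. \tag{12}$$

In the next lemma, a bar marks the quantities that correspond to the point $\bar x$.

**Lemma 3.1.** *Fix $\Lambda>0$. Let $x\ne0$ and $\bar x=x+D$ be sufficiently close to $0$. The following statements hold with constants that depend on $\Lambda$.*

(i) *If $\|D\|_x\le\Lambda\sqrt E$, then for all vectors $v,\tilde v$,*

$$\bar E\lesssim E,\qquad\bar\lambda\lesssim\lambda,\qquad\|v\|_{\bar x}\lesssim\|v\|_x\qquad(\bar x\neq0), \tag{13}$$

$$|v^Tf^{(2)}(\bar x)\tilde v|\lesssim\|v\|_x\|\tilde v\|_x. \tag{14}$$

(ii) *There is $\eta>0$, depending only on $f$, such that for $\|D\|_x\le\eta\sqrt E$ we have $\bar x\ne 0$ and the relations* (13) *hold with $\asymp$.*

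(iii) *If $|D_t|\le\Lambda\ell$ and $f(\bar x)\le f(x)$, then, with $P=E|D_t|/\ell$,*

$$f(x)-f(\bar x)+\bar u+\|D\|_x^2\lesssim u+P,\qquad\text{and}\qquad \frac{\bar u}{\bar E}\lesssim\frac{u+P}{E}\quad\text{if }\bar x\ne0. \tag{15}$$

*Proof.* In all three cases $|D_t|\lesssim\ell\le R$. By (10), between $t$ and $\bar t$ we have
$$\|h''\|\lesssim R^{\mu-2}=\lambda/\ell,\qquad|\varphi'|\lesssim E/\ell,\qquad|\varphi''|\lesssim\lambda^2.$$
Consequently,
$$\|h'(\bar t)-h'(t)\|\lesssim\lambda,\qquad \bar w-w=D_z-h'(t)D_t+O(\lambda|D_t|).$$

(i) We get $\|\bar w\|\lesssim\sqrt E$ and $|\bar t|^\nu\lesssim R^\nu\lesssim E$. Hence $\bar E\lesssim E$ and $\bar R\lesssim R$, which gives (13). With $\zeta=v_z-h'(\bar t)v_t$,
$$v^Tf^{(2)}(\bar x)v=(\varphi''+Q_{tt}-Q_w^Th'')v_t^2+2v_tQ_{tw}^T\zeta+\zeta^TQ_{ww}\zeta,$$
where the derivatives are taken at $(\bar t,\bar w)$. The three coefficients are $O(\lambda^2)$, $O(\lambda)$, and $O(1)$, and $\|\zeta\|\lesssim\|v\|_x$. Polarization gives (14).

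(ii) If $u\ge E/2$, then $\|\bar w\|\ge\|w\|/2$ for small $\eta$. Otherwise $R\asymp|t|$ by (11), and $|\bar t|\ge|t|/2$ for small $\eta$. In both cases $\bar E\gtrsim E$. Then $\bar R\ge|t|-\eta R+cE^{1/(2\mu)}\gtrsim R$ for small $\eta$. Thus $\bar\lambda\asymp\lambda$, and the two norms are equivalent.

(iii) By (3),
$$f(x)-f(\bar x)+\bar u=u+\varphi(t)-\varphi(\bar t)\le u+CP.$$
Also, $\|D\|_x^2\lesssim u+\bar u+\lambda^2D_t^2$ and $\lambda^2D_t^2=P^2/E\le\Lambda P$. This proves the first estimate. Since $\bar u/\bar E\le1$, the second one needs a proof only if $u<E/2$ and $|D_t|\le\eta\ell$. In this case $|\bar t|\ge|t|/2$, so $\bar E\gtrsim E$, and the first estimate applies. The lemma is proved.

**Lemma 3.2.** *Fix $\Lambda>0$. If $x\ne0$ is sufficiently close to $0$ and $0<\rho:=\|s\|_x/\sqrt E\le\Lambda$, then, with constants that depend on $\Lambda$,*

$$\operatorname{osc}(x,s)\gtrsim E\rho^{2\mu}+|g(x)^Ts|. \tag{16}$$

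*If, in addition, $\gamma>0$ and $f(x)\le32\varphi(t)$, then*

$$\operatorname{osc}(x,s)\gtrsim E\rho^4\ge|t|^{2m-4}s_t^4. \tag{17}$$

*Proof.* Suppose that (16) is false. Then there is a sequence of pairs $(x,s)$ with $x\to0$ along which the ratio of the left side to the right side tends to zero. We omit the index of this sequence and pass to subsequences when necessary.

Put $d=s/\rho$, so that $\|d\|_x=\sqrt E$ and $d\to0$. On $[0,\Lambda]$ consider
$$W(\theta)=\frac{w(x+\theta d)}{\sqrt E},\qquad\Phi(\theta)=\frac{\varphi(t+\theta d_t)-\varphi(t)}{E},\qquad F(\theta)=\frac{f(x+\theta d)-\varphi(t)}E.$$
The values $W(0)$ and $\Phi'(0)$ are bounded, $\Phi(0)=0$, and $\|W'(0)\|+|d_t|/\ell=1$.

Let $h_\mu$ be the Taylor coefficient of $h$ of order $\mu$. The functions $\tilde h(\tau)=R^{-\mu}h(R\tau)$ and $\tilde\varphi(\tau)=R^{-p}\varphi(R\tau)$ converge to $h_\mu\tau^\mu$ and $\varphi_p\tau^p$ with all derivatives on bounded intervals. Moreover,
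$$W''=-\Big(\frac{d_t}{\ell}\Big)^2\tilde h''\Big(\frac{t+\theta d_t}{R}\Big),\qquad \Phi''=\frac{d_t^2R^{p-2}}{E}\,\tilde\varphi''\Big(\frac{t+\theta d_t}{R}\Big),$$
and $d_t^2R^{p-2}/E\le R^{p-\mu}/\sqrt E\lesssim R^{p\gamma}$ by (10).

We may thus assume that $(t/R,d_t/R)\to(\hat t,\hat d)$ and that $W$, $\Phi$ converge with all derivatives to polynomials $W_*$, $\Phi_*$. Here $\deg W_*\le\mu$. The polynomial $\Phi_*$ is convex on $\mathbb R$. It is affine if $\gamma>0$, and its degree is at most $p=2\mu$ if $\gamma=0$. By (3), $F$ converges with all derivatives to the polynomial
$$F_*=\Phi_*+\tfrac12W_*^THW_*$$
of some degree $N\le2\mu$.

We claim that $F_*$ is not constant. If $W_*$ is not constant, this follows from the convexity of $\Phi_*$. Let $W_*$ be constant. Then $|d_t|/\ell\to1$. Since $\hat t=0$ implies $\ell/R\to1$, we have $(\hat t,\hat d)\ne(0,0)$. Now $W_*''=0$ forces $h_\mu=0$, so $\mu<m$ and $\gamma=0$. In this case $\ell\asymp R\asymp E^{1/p}$. Hence $\hat d\ne0$ and $\Phi_*$ has degree $p$. The claim follows.

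Thus $N\ge1$ and, eventually, $|F^{(N)}|$ is bounded away from zero on $[0,\Lambda]$. The $N$th finite difference with step $\rho/N$ gives
$$\Omega:=\max_{[0,\rho]}|F-F(0)|\ge c\rho^N,$$
with $c$ independent of the index of the sequence. The Taylor polynomial of degree $N$ of $F-F(0)$ is then bounded on $[0,\rho]$ by $\Omega+C\rho^{N+1}\le C'\Omega$. By the equivalence of norms on polynomials of degree at most $N$, $|F'(0)|\rho\le C''\Omega$. Since $E\Omega=\operatorname{osc}(x,s)$ and $EF'(0)\rho=g(x)^Ts$, this contradicts the choice of the sequence.

Under the additional assumptions, $E\lesssim|t|^p$ with $p>2\mu$, so $\ell/R\to0$. Then $\hat d=0$, $\deg W_*\le2$, and $N\le4$. The same argument gives the first inequality in (17). The second one follows from $\rho\ge|s_t|/\ell$ and $E/\ell^4=R^{2m-4}$. The lemma is proved.

**Lemma 3.3.** *Let $s$ be a regular step from $x\in U\setminus\{0\}$ to $x+s\in U$. Put $\Delta=f(x)-f(x+s)$, $\rho=\|s\|_x/\sqrt E$, and $y=g(x+s)-g(x)$. Then*

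$$\rho\lesssim1,\qquad E\rho^{2\mu}\lesssim\Delta\lesssim E, \tag{18}$$

$$|g(x)^Ts|+\|y\|^2\lesssim\Delta+u\rho^2, \tag{19}$$

$$(y^Tv)^2\lesssim\big(|y^Ts|+\|y\|^2\big)\|v\|_x^2\qquad\text{for all }v. \tag{20}$$

*Proof.* First, we show that $|s_t|\lesssim\ell$. If $\gamma=0$, both $|t|$ and $|t+s_t|$ are $O(f(x)^{1/p})=O(\ell)$.

Let $\gamma>0$, and put $T=\max\{|t|,|t+s_t|\}$. On a quarter of the segment, the first coordinate has constant sign and modulus at least $T/2$. There $h_m^Th''$ has constant sign and modulus at least $cT^{m-2}$. Taking the second difference of $h_m^Tw$ over this quarter, we find a point of the segment where $\|w\|\gtrsim T^{m-2}s_t^2$.

On the other hand, $\varphi$ varies by $O(T^{p-1}|s_t|)$ on the segment, and $\Delta\le u+CT^{p-1}|s_t|$. Therefore (3) and (7) give
$$T^{2m-4}s_t^4\lesssim u+T^{p-1}|s_t|.$$
If the second term on the right is the larger one, then $|s_t|\lesssim T^{1+p\gamma}$. For small $U$ this implies $T\asymp|t|$ and $T^{p-1}|s_t|\lesssim|t|^\nu$. In either case, $T^{2m-4}s_t^4\lesssim E$. Since $|s_t|\le2T$, we also get $|s_t|\lesssim E^{1/(2m)}$. These two bounds yield $R^{2m-4}s_t^4\lesssim E$, that is, $|s_t|\lesssim\ell$.

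Now (15) gives $\rho\lesssim1$ and $\Delta\lesssim E$. Then (7) and (16) give the rest of (18), and also $|g(x)^Ts|\lesssim\Delta$.

To prove (19), put $\tau=(1,h'(t))$, so that $\|\tau\|_x=\lambda$, and write $s=s_t\tau+(0,\zeta)$. By (14) and the positive definiteness of $f_{zz}$,
$$s^Tf^{(2)}s\ge c\|\zeta\|^2-C\lambda^2s_t^2$$
on the segment. The second difference of $f$ and (7) now give $\|s\|_x^2\lesssim\Delta+\lambda^2s_t^2$.

If $u>E/2$, then $\lambda^2s_t^2\le2u\rho^2$. Otherwise, (11) and (12) give $\lambda\sqrt E|s_t|\lesssim\Delta+\sqrt{uE}\,\rho$, so $\lambda^2s_t^2\lesssim\Delta+u\rho^2$. Finally, $\|y\|\lesssim\|s\|_x$ by (14), because $\|v\|_x\lesssim\|v\|$. This proves (19).

Let $G=\int_0^1f^{(2)}(x+\theta s)\,d\theta$, so that $y=Gs$, and put $\tilde\tau=(1,-G_{zz}^{-1}G_{zt})$. We have $G_{zz}(\tau_z-\tilde\tau_z)=(G\tau)_z=O(\lambda)$ by (14). Hence $\|\tilde\tau\|_x\lesssim\lambda$. Further, $G\tilde\tau=(\kappa,0)$, where $\kappa=\tilde\tau^TG\tilde\tau=O(\lambda^2)$. Block elimination gives
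$$y^T\tilde\tau=\kappa s_t,\qquad y^Ts=\kappa s_t^2+y_z^TG_{zz}^{-1}y_z.$$
Therefore
$$(y^T\tilde\tau)^2=|\kappa|\cdot|\kappa s_t^2|\lesssim\lambda^2\big(|y^Ts|+\|y\|^2\big).$$
Every vector has the form $v=v_t\tilde\tau+(0,\tilde\zeta)$ with $\|\tilde\zeta\|\lesssim\|v\|_x$, and (20) follows. The lemma is proved.

**4. Analysis of the convergence rate.** For a run in $U$, the index $k$ marks the quantities that correspond to the point $x_k$ and the step $s_k$. Put
$$a_k=-g_k^Ts_k>0,\qquad r_k=a_k+\|y_k\|^2,\qquad L_k=\ln(1/f_k),\qquad K_0=1+\operatorname{tr}B_0+|\ln\det B_0|.$$
We take $U$ so small that $L_k\ge1$.

**4.1. Upper estimates.** The following lemma is the main step of the analysis.

**Lemma 4.1.** *For every run in $U$ and every $K\ge K_0$ with $x_K\ne0$,*

$$K\lesssim\sum_{k<K}\frac{\Delta_k}{E_k}+L_K, \tag{21}$$

$$\sum_{k<K}\ln\Big(1+\frac{u_k}{r_k}\Big)\lesssim K+L_K. \tag{22}$$

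*Proof. Step 1: the trace and the determinant.* Since $B_ks_k=-\alpha_kg_k$, formula (5) becomes

$$B_{k+1}=C_k+\frac{y_ky_k^T}{\beta_k},\qquad C_k=B_k-\frac{\alpha_k}{a_k}g_kg_k^T,\qquad C_ks_k=0. \tag{23}$$

Taking traces, we obtain, for every $K$,

$$\operatorname{tr}B_K+\sum_{k<K}\frac{\alpha_k}{a_k}\|g_k\|^2\le\operatorname{tr}B_0+\frac K\varepsilon. \tag{24}$$

By the determinant formula for a rank-two update and the inequality $y_k^Ts_k\ge(1-\sigma)a_k$,
$$\frac{\det B_{k+1}}{\det B_k}=\frac{(y_k^Ts_k)^2}{\beta_k\alpha_ka_k}\gtrsim\frac{a_k}{\alpha_kr_k}.$$
For $K\ge K_0$, (24) gives $\det B_K/\det B_0\le(CK)^n\exp(K)$. Hence

$$\prod_{k<K}\frac{\alpha_kr_k}{a_k}\ge c^K. \tag{25}$$

We shall also use the following consequence of (20):

$$(y_k^Tv)^2/\beta_k\lesssim\|v\|_{x_k}^2. \tag{26}$$

*Step 2: phases and test vectors.* We divide the iterations into phases $k_j\le k<k_{j+1}$, where $k_0=0$. Phase $j$ has a test vector $q_j$ with $\|q_j\|_{x_{k_j}}\le1$ and a nonzero first component. We start with $q_0=(1,h'(t_0))$.

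When a single phase is discussed, $x$ denotes its first point, $q$ denotes its test vector, and $u,E,\lambda,\ell$ are taken at $x$. Put
$$V=E\lambda^2q_t^2\le E,\qquad\omega=u+V,\qquad D_k=x_k-x,\qquad P_k=E|(D_k)_t|/\ell.$$
Let $\Gamma>1$ be a constant to be chosen in Step 3. Define $k_{j+1}$ as the first index $k\in(k_j,K]$ at which at least one of the following conditions holds:
$$\text{(A)}\ \ \|D_k\|_x\ge\eta\sqrt E,\qquad\text{(B)}\ \ P_k\ge\Gamma\omega,\qquad\text{(C)}\ \ u_k+V\le\omega/\Gamma.$$
If there is no such index, the remaining iterations $k_j\le k<K$ form an unfinished phase.

None of (A)–(C) holds at an index $k$ of the phase. By Lemma 3.1(ii), $E_k\asymp E$, $\lambda_k\asymp\lambda$, and the norms at $x_k$ and $x$ are equivalent. By (18), the end point $\bar x=x_{k_{j+1}}$ of a finished phase satisfies $\|\bar x-x\|_x\lesssim\sqrt E$. Thus (13) and (15) apply to all points of the phase and to $\bar x$, with constants independent of $\Gamma$.

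For a finished phase, put $\bar P=P_{k_{j+1}}$ and define the next test vector by
$$\bar q=\begin{cases}c_0(\bar x-x)/\sqrt{\bar P},&\text{if (B) holds at }\bar x,\\ c_0q,&\text{otherwise.}\end{cases}$$
In the first case, (15) gives $\|D_k\|_x^2\lesssim\bar P$ for $k_j\le k\le k_{j+1}$. Hence there is a constant $c_0\in(0,1]$, independent of $\Gamma$, such that $\|\bar q\|_{\bar x}\le1$ in both cases.

We claim that

$$\bar q^TB_{k_{j+1}}\bar q\le q^TB_{k_{j+1}}q+C(k_{j+1}-k_j). \tag{27}$$

This is obvious in the second case. In the first case we use $D_{k+1}=D_k+s_k$, $C_ks_k=0$, and (26):
$$D_{k+1}^TB_{k+1}D_{k+1}=D_k^TC_kD_k+\frac{(y_k^TD_{k+1})^2}{\beta_k}\le D_k^TB_kD_k+C\bar P.$$
Since $D_{k_j}=0$, summation gives (27). Note that this estimate does not involve the size of $B_{k_j}$.

*Step 3: the number of phases.* Assign to a phase the number
$$\Psi=\ln\frac{\omega}{Eq_t^4},\qquad\text{where}\quad\frac\omega E=\frac uE+\lambda^2q_t^2.$$
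Initially, $\Psi\le\ln2$. Since $\lambda|q_t|\le1$, (10) gives $\Psi\ge4\ln\lambda\ge2\ln E\ge-CL_K$ at every $k_j\le K$. We compare $\Psi$ with the next value $\bar\Psi$. The constant $C_*$ below does not depend on $\Gamma$.

If (B) holds at $\bar x$, then $\bar q_t^2=c_0^2\bar P/(E\lambda^2)$. Hence $\bar q_t^2/q_t^2=c_0^2\bar P/V\ge c_0^2\bar P/\omega$. By (13) and (15), $\bar\omega/\bar E\lesssim\bar P/E$. Therefore
$$\bar\Psi-\Psi\le C_*-\ln(\bar P/\omega).$$

If (B) does not hold, (13) and (15) give $\bar\omega/\bar E\lesssim\Gamma\omega/E$, so
$$\bar\Psi-\Psi\le C_*+\ln\Gamma.$$

If neither (A) nor (B) holds, then (C) holds and $\bar E\asymp E$. Hence $\bar\omega/\bar E\lesssim(\bar u+V)/E\le\omega/(\Gamma E)$, and
$$\bar\Psi-\Psi\le C_*-\ln\Gamma.$$

Now fix $\Gamma$ by $\ln\Gamma=C_*+1$, and write $\ln^+=\max\{\ln,0\}$. For every finished phase,
$$1+\ln^+\frac{\bar P}{\Gamma\omega}\le\Psi-\bar\Psi+C\chi,$$
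where $\chi=1$ if (A) holds at $\bar x$ and $\chi=0$ otherwise. By the triangle inequality, $\chi\lesssim\sum\rho_k$, where the sum is taken over the phase. Consequently,

$$\sum_{\text{finished phases}}\Big(1+\ln^+\frac{\bar P}{\Gamma\omega}\Big)\lesssim L_K+\sum_{k<K}\rho_k. \tag{28}$$

*Step 4: a stronger trace inequality.* For every index $k$ of a phase,
$$\omega\lesssim\|g_k\|^2+(g_k^Tq)^2.$$
Indeed, $\omega\le\Gamma(u_k+V)$, and $u_k\lesssim\|g_k\|^2$ by (12). If $u_k>E_k/2$, then $V\le E\lesssim u_k$. Otherwise, (11) and (12) give $V\asymp(\varphi'(t_k)q_t)^2\lesssim(g_k^Tq)^2+u_k$.

By (23) and (26),
$$\frac{\alpha_k}{a_k}(g_k^Tq)^2\le q^TB_kq-q^TB_{k+1}q+C.$$
We sum these inequalities over all $k<K$, using (27) at the changes of phase and $q_0^TB_0q_0\lesssim K_0$ at the beginning. Let $\omega_k$ denote the value of $\omega$ for the phase that contains $k$. Together with (24), we obtain
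$$\sum_{k<K}\frac{\alpha_k\omega_k}{a_k}\lesssim K.$$
The inequality between the arithmetic and geometric means and (25) now give

$$\sum_{k<K}\ln\frac{r_k}{\omega_k}\ge-CK. \tag{29}$$

*Step 5: conclusion.* Within a phase, $u_k\lesssim\omega$ by (15). Hence (18) and (19) give $r_k/\omega\lesssim\Delta_k/\omega+\rho_k$. Again by (15), the sum of $\Delta_k$ over a finished phase without its last step is $O(\omega)$, and for the last step $\Delta_k\lesssim\omega+\bar P$. For the unfinished phase, the whole sum is $O(\omega)$. Therefore (28) implies

$$S:=\sum_{k<K}\ln\Big(1+\frac{r_k}{\omega_k}\Big)\lesssim L_K+\sum_{k<K}\rho_k. \tag{30}$$

The function $v\mapsto\ln(1+\exp v)$ is convex and increasing, so (29) gives $S\gtrsim K$. By (18), for every $\theta>0$,
$$\rho_k\le\theta+\theta^{1-2\mu}\rho_k^{2\mu}\le\theta+C\theta^{1-2\mu}\Delta_k/E_k.$$
Substituting this into (30) with a sufficiently small $\theta$, we obtain (21).

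Finally, (29), (30), and $\rho_k\lesssim1$ give
$$\sum_{k<K}\ln\Big(1+\frac{\omega_k}{r_k}\Big)=S-\sum_{k<K}\ln\frac{r_k}{\omega_k}\lesssim K+L_K.$$
Since $u_k\lesssim\omega_k$, (22) follows. The lemma is proved.

**Theorem 4.1** (upper estimates). *Let $x^*$ be a local minimum point of an infinitely differentiable function $f$. Suppose that $\operatorname{Ker}f^{(2)}(x^*)$ is one-dimensional and that the order $p$ is finite. Then there are constants $c,C>0$, independent of $x_0$ and $B_0$, such that the iterates with $k\ge K_0$ of every run of Algorithm* 1 *in $U$ satisfy the following estimates.*

(a) *If $p\le2m$, then*
$$f(x_k)-f(x^*)\le\exp(-ck),\qquad\|x_k-x^*\|\le C\exp(-ck/p).$$

(b) *If $p>2m$, then*
$$f(x_k)-f(x^*)\le Ck^{-3p/(p-2m)},\qquad\|x_k-x^*\|\le Ck^{-3/(p-2m)}.$$

*Proof.* We may assume that $x_k\ne0$. By (10),
$$\sum_{i<k}\frac{\Delta_i}{E_i}\lesssim\sum_{i<k}\frac{f_i-f_{i+1}}{f_i^{1+\gamma}}\le\int_{f_k}^1\frac{dv}{v^{1+\gamma}}.$$
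Thus (21) gives $k\lesssim L_k$ if $\gamma=0$, and $k\lesssim f_k^{-\gamma}$ if $\gamma>0$. It remains to use $\|x_k\|\lesssim f_k^{1/p}$. The theorem is proved.

**4.2. A lower estimate for all methods with regular steps.** In this subsection the directions of the steps are arbitrary, and (6) is not required.

Let $p>2m$, $x\in U\setminus\{0\}$, and $f(x)\le32\varphi(t)$. Then $E\lesssim|t|^p$, so $R\asymp|t|$ and $\ell\lesssim|t|^{1+(p-2m)/4}$. By (18), every regular step from $x$ that stays in $U$ satisfies

$$|s_t|\le|t|/2,\qquad\text{and hence}\qquad\varphi(t+s_t)\asymp\varphi(t). \tag{31}$$

**Theorem 4.2** (lower estimate). *Let $f$ be as in Theorem* 4.1, *with $p>2m$. Consider any sequence $x_0,x_1,\dots$ in $U$ with regular steps such that $0<F:=f(x_0)\le8\varphi(t_0)$. If $N$ is the first index with $\varphi(t_N)\le\varphi(t_0)/4$, then*
$$N\gtrsim F^{-\gamma}\qquad\text{and}\qquad f(x_N)\gtrsim F.$$
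*In particular, starting from a point of the ravine in $U$ with $f(x_0)-f(x^*)=4\delta>0$, at least $c\,\delta^{-(p-2m)/(3p)}$ regular steps in $U$ are needed to reach $f-f(x^*)\le\delta$.*

*Proof.* For $k<N$ we have $F/32<\varphi(t_k)\le f_k\le F$. Hence $|t_k|\asymp F^{1/p}$, and (17) and (31) apply at $x_k$. By (31), $f(x_N)\ge\varphi(t_N)\gtrsim F$. By (7) and (17),
$$F^{(2m-4)/p}\sum_{k<N}(t_{k+1}-t_k)^4\lesssim\sum_{k<N}\Delta_k\le F.$$
Since $\varphi(t_0)-\varphi(t_N)\gtrsim F$ and $|\varphi'|\lesssim F^{1-1/p}$ between $t_0$ and $t_N$, we have $|t_N-t_0|\gtrsim F^{1/p}$. The Hölder inequality gives
$$F^{4/p}\lesssim N^3\sum_{k<N}(t_{k+1}-t_k)^4\lesssim N^3F^{1-(2m-4)/p}.$$
Therefore $N^3\gtrsim F^{-3\gamma}$. The last assertion follows from $\varphi\le f$. The theorem is proved.

Theorems 4.1 and 4.2 show that, for $p>2m$, Algorithm 1 has the optimal order of worst-case complexity among all methods with regular steps.

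**4.3. The exact rate of the method.** Theorem 4.2 does not by itself bound the asymptotic rate of an individual sequence. A sequence could creep along a level surface, rise above the ravine, and then go straight to $x^*$. Estimate (22) excludes this for Algorithm 1. Define the *floor* of the ravine by
$$Z=\{x\in U:\ u(x)\le\varphi(t)\}.$$

**Lemma 4.2.** *Let $p>2m$. For every $B_0$ there is $F_0>0$ with the following property. If a run in $U$ contains a point $x_{i_0}\in Z$ with $0<f_{i_0}\le F_0$, then the run is infinite, and for all sufficiently large $k$,*

$$f_k\asymp k^{-3p/(p-2m)},\qquad\|x_k\|\asymp k^{-3/(p-2m)}. \tag{32}$$

*Proof.* We first show that $f_k\le8\varphi(t_k)$ for all $k\ge i_0$. Otherwise, let $k'>i_0$ be the first index at which this fails, and let $i\in[i_0,k')$ be the last index with $x_i\in Z$. Put $F=f_i\le F_0$. We have
$$\varphi(t_{k'})<f_{k'}/8\le F/8\le\varphi(t_i)/4.$$
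Apply Theorem 4.2 to the sequence that starts at $x_i$, and put $K=i+N\le k'$. Then $N\gtrsim F^{-\gamma}$ and $f_K\gtrsim F$. If $F_0$ is small, then $K\ge K_0$, and Theorem 4.1 gives
$$K+L_K\lesssim F^{-\gamma}\lesssim N.$$

For $i<k<K$ we have $u_k>\varphi(t_k)\gtrsim F$, so $u_k\asymp E_k\asymp F$. The sum of $\Delta_k$ over these $N-1$ indices is at most $F$. Hence at least half of them satisfy $\Delta_k/E_k\lesssim1/N$. For such indices, (18) and (19) give $r_k/u_k\lesssim N^{-1/m}$. Now (22) implies
$$\frac{N-1}{2}\ln\big(1+cN^{1/m}\big)\lesssim N.$$
Since $N\gtrsim F_0^{-\gamma}$, this is impossible for small $F_0$.

Thus $f_k\le8\varphi(t_k)$ for all $k\ge i_0$. By (31), $t_k$ never vanishes, and the run is infinite. Theorem 4.1 gives the upper estimates in (32).

For large $k$, let $j$ be the last index in $[i_0,k)$ with $\varphi(t_j)\ge4\varphi(t_k)$. By (31),
$$f_j\le8\varphi(t_j)\lesssim\varphi(t_{j+1})\le4f_k.$$
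Theorem 4.2, applied at $x_j$, gives $k\ge k-j\gtrsim f_j^{-\gamma}\gtrsim f_k^{-\gamma}$. Finally, $\|x_k\|\ge|t_k|\gtrsim f_k^{1/p}$. The lemma is proved.

**Theorem 4.3** (exact rate). *Let $f$ be as in Theorem* 4.1, *with $p>2m$.*

(a) *Every infinite run of Algorithm* 1 *in $U$ either converges R-linearly or satisfies* (32) *for all large $k$.*

(b) *For every $B_0$ and $\kappa>0$ there is $d_0>0$ such that every run in $U$ with*
$$0<\|x_0-x^*\|\le d_0,\qquad|\xi^TB_0(x_0-x^*)|\ge\kappa\|x_0-x^*\|$$
*is infinite and satisfies* (32) *for all large $k$. In particular, the starting points from which all runs in $U$ satisfy* (32) *contain a set of Lebesgue density one at $x^*$.*

*Proof.* (a) By Theorem 4.1, $f_k\to0$. If $x_k\in Z$ infinitely often, Lemma 4.2 applies. Otherwise, $E_k\ge u_k>f_k/2$ for all large $k$. Then (21) gives $K\le CL_K+C'$, where $C'$ depends on the run. This means R-linear convergence.

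(b) In this part the constants may depend on $B_0$ and $\kappa$. Put $d=\|x_0\|$ and $K_*=\lceil\ln^2(1/d)\rceil$. Let $K$ be the smaller of $K_*$ and the first index at which the run enters $Z$. The run cannot stop before $K$, because $0\in Z$. We show that the linear function $l(x)=\xi^TB_0x$ is almost constant up to the index $K$.

We have $f_k\le f_0\lesssim d^2$. By (10),
$$|t_k|+\|\xi\|_{x_k}\lesssim R_k\lesssim d^{2/\nu}=:\vartheta.$$
For $k<K$, the point $x_k$ is not in $Z$, so $|\varphi'(t_k)|\lesssim|t_k|\sqrt{u_k}$. Thus (12) and (26) give
$$|g_k^T\xi|\lesssim\vartheta\|g_k\|,\qquad|y_k^T\xi|\lesssim\vartheta\sqrt{\beta_k}\lesssim\vartheta\|s_k\|.$$
By (23), (24), and $\|y_k\|^2\le\beta_k/\varepsilon$, it follows that $\|B_k\xi-B_0\xi\|\lesssim\vartheta K_*$ for $k\le K$. Moreover, $B_{k+1}s_k=(y_k^Ts_k/\beta_k)y_k$, so $|\xi^TB_{k+1}s_k|\le|y_k^T\xi|$. Hence $|l(s_k)|\lesssim\vartheta K_*\|s_k\|$.

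With $X=\max_{k\le K}\|x_k\|$, we obtain
$$|l(x_k)-l(x_0)|\lesssim\vartheta K_*^2X\quad(k\le K),\qquad\vartheta K_*^2\to0\quad\text{as }d\to0.$$
Since $\xi^TB_0\xi>0$,
$$\|x_k\|\lesssim|l(x_k)|+\|z_k\|\lesssim|l(x_k)|+\sqrt{f_k}+t_k^2.$$
Thus $X\lesssim d+\vartheta K_*^2X$, and $X\lesssim d$ for small $d$. Consequently, $|l(x_K)|\ge\kappa d/2$ for small $d$, which gives $\|x_K\|\gtrsim d$ and $f_K\gtrsim d^p$.

If $K=K_*$, then $K\ge K_0$ for small $d$. Since $E_k>f_k/2$ for $k<K$, (21) gives $K_*\lesssim L_K\lesssim\ln(1/d)$. This is false for small $d$. Hence $x_K\in Z\setminus\{0\}$ and $f_K\lesssim d^2$, so Lemma 4.2 applies. The assertion about the density follows by letting $\kappa\to0$. The theorem is proved.

**Corollary 4.1.** *Let $f$ be as in Theorem* 4.1, *and fix $B_0$. All runs of Algorithm* 1 *in $U$ terminate or converge R-linearly if and only if the sufficient conditions* (4) *hold for some even order.*

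*Proof.* Combine Lemma 2.1, Theorem 4.1(a), and Theorem 4.3(b).

**Corollary 4.2.** *Let $f$ be as in Theorem* 4.1.

(a) *Theorems* 4.1 *and* 4.3(a) *hold for every run of the unmodified BFGS method in $U$ that satisfies* (6), (7), *and Powell's condition $\sup_k\|y_k\|^2/(y_k^Ts_k)<\infty$. The constants depend on this supremum.*

(b) *If $n=2$ and the exact search is used, Theorems* 4.1 *and* 4.3 *hold, without Powell's condition, for the unmodified BFGS and DFP methods. With $B_0=I$, they also hold for the Polak–Ribière conjugate gradient method.*

*Proof.* (a) Such a run is a run of Algorithm 1 for a sufficiently small $\varepsilon$, and $U$ does not depend on $\varepsilon$.

(b) The exact search gives $g_{k+1}^Ts_k=0$. In Algorithm 1 and in the BFGS and DFP methods, $B_{k+1}s_k$ is a positive multiple of $y_k$. Hence the next direction is a descent direction orthogonal to $y_k\ne0$. The Polak–Ribière direction has the same two properties. In the plane they determine the ray uniquely, so all these methods generate the same points.

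**5. Application to test functions.** The rates below follow from Section 4 and refer to runs of Algorithm 1 in $U$. They are not numerical observations.

1. **Test function 9 of [1]:** $f(x)=x_1^2+x_1x_2^2+x_2^4+\sum_{i\ge3}x_i^2$. It is not convex in any neighborhood of $0$. Here $p=4$ and $m=2$, so the convergence is R-linear. Since always $m\ge2$, the same is true at every minimum point of corank one with fourth-order growth.

2. **A sixth-order ravine:** $f(t,z)=(z-t^2)^2+t^6$. Here $p=6$ and $m=2$, and the error has the exact order $k^{-3/2}$ from a set of starting points of density one. For $f(t,z)=(z-t^3)^2+t^6$, which has the same Hessian matrix at $0$ and the same function $\varphi$, the convergence is R-linear.

3. **A quartic polynomial:** $f(t,z)=(z-t^2)^2+z^4$. The origin is its only stationary point, $h(t)=t^2+O(t^6)$, and $p=8$. By Corollary 4.2, the unmodified BFGS method with the exact search has an error of the exact order $k^{-3/4}$ from a set of starting points of density one.

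**6. Conclusion.** At a minimum point of corank one and finite order, the local rate of the safeguarded BFGS method with regular Wolfe steps is governed by the number $p-2m$. The sufficient conditions of [2], which were introduced to certify a minimum, turn out to be necessary and sufficient for linear convergence of all runs near this point.

When these conditions fail, the method typically converges at the rate $k^{-3/(p-2m)}$. Better search directions cannot improve the worst-case order as long as the steps remain regular. This applies, in particular, to the combined methods of [1] when their one-dimensional searches stop at the first local minimum. A faster method must violate (7), for example by moving along a curve or by crossing a rise of the function.

Two questions are not settled here. The first is whether the safeguard in (5) can be omitted for $n\ge3$ or for inexact searches. The second is the rate of convergence for kernels of higher dimension, where the proof of (20) no longer applies.
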